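\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{hyperref}

\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\N{{\mathbb N}}
\newcommand\W{{\mathbb W}}
\newcommand\cL{{\mathcal L}}
\newcommand\cG{{\mathcal G}}
\newcommand\cB{{\mathcal B}}
\newcommand\cD{{\mathcal D}}
\newcommand\cI{{\mathcal I}}
\newcommand\eps{\varepsilon}
\newcommand\norm[1]{\|#1\|}
\newcommand\bra[1]{\langle #1 \rangle}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The collapse time of beta Laguerre processes in a negative high temperature regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
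\maketitle

\begin{abstract}
We study beta Laguerre processes with $N$ particles and parameter $0<\alpha<1$ in the regime $\beta N=2c<0$, where the particles attract each other. When $c<-\alpha$, a macroscopic cluster collapses at a random time $\tau_N$, close to the blow-up time $T$ of the mean-field equation. We determine the limit law of $\tau_N$. The initial measure can be any measure with a logarithmic moment and only subcritical atoms, approximated by deterministic initial data with accuracy $o(N^{-1/2})$. Then $N^{1/d}(\tau_N-T)$ converges in distribution to an explicit function of a Gaussian vector, where the integer $d\ge2$ is read off from the masses that concentrate at time $T$. The limit is Gaussian when $-1\le c<-\alpha$, and it is almost surely negative when $d\ge3$. Every $d\ge 2$ occurs for suitable $c$ and initial data. The proof includes a classification of the singularities, in the bulk and at the hard edge, by zeros of Hermite and Laguerre polynomials.
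\end{abstract}

\section{Introduction}

Beta Laguerre processes are particle systems on $[0,\infty)$ governed by the stochastic differential equations
\begin{equation}\label{SDE}
d\lambda_i=\sqrt{2\lambda_i}\,db_i+\alpha\,dt+\frac\beta2\sum_{j:j\ne i}\frac{2\lambda_i}{\lambda_i-\lambda_j}\,dt,\qquad i=1,\dots,N,
\end{equation}
with independent Brownian motions $b_i$. Their Ornstein--Uhlenbeck version is $e^{-t}\lambda_i(e^t-1)$, so we work with \eqref{SDE} only. For $\beta=2c/N$ with $c>0$ and $\alpha>1/2$, Trinh and Trinh \cite{TT} proved under moment assumptions that the empirical measure process $\mu^{(N)}_t=N^{-1}\sum_i\delta_{\lambda_i(t)}$ has a deterministic limit. That limit solves
\begin{equation}\label{MF}
\begin{gathered}
\bra{\mu_t,f}=\bra{\mu_0,f}+\int_0^t\cB(\mu_s,f)\,ds,\qquad f\in C_c^\infty([0,\infty)),\\
\cB(\nu,f):=\bra{\nu,\alpha f'+xf''}+c\iint\frac{xf'(x)-yf'(y)}{x-y}\,d\nu(x)d\nu(y).
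\end{gathered}
\end{equation}
Here $\bra{\nu,f}=\int f d\nu$, and a solution always means a weakly continuous path of probability measures. The analysis of \eqref{MF} itself was left open in \cite{TT}. Still for $c>0$, Nakano, Trinh and Trinh later obtained Gaussian fluctuations of the moment processes \cite{NTT1} and identified the limit through the Markov--Krein transform \cite{NTT2}.

There are two reasons to consider negative $c$. First, high temperature limits are related to zeros of classical polynomials, that is, to ensembles at zero temperature, by the substitution $N\leftrightarrow-c$ \cite{Forrester,TT2}. This duality is a formal continuation to $c<0$, and one may ask whether a particle system realizes it. Second, for $c<0$ the system \eqref{SDE} is of Keller--Segel type. For instance, when $\alpha=1/2$, the substitution $x=X^2/2$ turns \eqref{MF} into the one-dimensional logarithmic Keller--Segel equation \cite{CPS} for even densities. Such equations can blow up, and such particle systems can explode. The time $\tau_N$ of the explosion is then a basic random quantity of the model. It is not covered by fluctuation theory around a smooth solution, since it is decided at the moment when the solution becomes singular.

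This paper determines the limit law of $\tau_N$. Throughout,
\[
0<\alpha<1,\qquad c=-\chi<0,\qquad \beta=-2\theta,\qquad \theta=\chi/N.
\]
The range of $\alpha$ is the one in which a single particle reaches the hard edge and is reflected there. The process is defined in Sect.~\ref{sec:process} up to its \emph{collapse time} $\tau_N$. This is the first time at which $k$ particles meet with $k\theta\ge1$, or meet at the origin with $(k-1)\theta\ge\alpha$. The initial data are deterministic, and we use two conditions on them.

\medskip
\textbf{H1.} The measures $\mu_0^{(N)}$ converge weakly to a probability measure $\mu_0$ such that $\bra{\mu_0,\log(1+x)}<\infty$, $\chi\mu_0(\{0\})<\alpha$, and $\chi\mu_0(\{x\})<1$ for all $x$.

\textbf{H2.} The distribution functions $F_N$ of $\mu_0^{(N)}$ and $F$ of $\mu_0$ satisfy
\[
\int_0^\infty\frac{|F_N(x)-F(x)|}{1+x}\,dx=o(N^{-1/2}).
\]
If $\mu_0$ has a moment of some positive order, then its quantiles, and sufficiently small perturbations of them, satisfy \textbf{H2}.
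\medskip

The behavior near a point $x_0$ is described by the following data.
\[
\begin{array}{l|cc}
&\text{bulk }(x_0>0)&\text{edge }(x_0=0)\\\hline
\text{local coordinate }x_\eps(y)&x_0+\sqrt{2x_0\eps}\,y&\eps y\\
\text{range }Y\text{ of }y&\R&[0,\infty)\\
\text{operator }\cD&\frac12\partial_y^2&y\partial_y^2+(1-\alpha)\partial_y\\
\text{set }E\text{ of masses}&\{1,2,3,\dots\}&\{\alpha,1,1+\alpha,2,2+\alpha,\dots\}\\
\text{order }d\text{ of a mass }m&m+1&2\lceil m\rceil
\end{array}
\]
For $m\in E$, let $m^+$ be the next element of $E$, and let $\phi_m(r,y)=e^{r\cD}y^m$, which is a finite sum. In the bulk, $\phi_m(-1,\cdot)$ is the monic Hermite polynomial of degree $m$. At the edge, it is a multiple of the Laguerre polynomial $L_n^{(-\alpha)}(y)$ if $m=n\in\N$, and of $y^\alpha L_n^{(\alpha)}(y)$ if $m=n+\alpha$.

The first theorem gives the deterministic picture that we need.

\begin{theorem}\label{thm:LLN}
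Let $0<\alpha<1$ and $\chi>0$, and assume \textbf{H1}. There is $T\in(0,\infty]$, finite if and only if $\chi>\alpha$, with the following properties.
\begin{itemize}
\item[\rm(i)] Equation \eqref{MF} has a unique solution up to and including time $T$, and it has no solution on a longer interval. In probability, $\tau_N\to T$, and $\mu^{(N)}_{t\wedge\tau_N}\to\mu_{t\wedge T}$ locally uniformly in $t$.
\item[\rm(ii)] For $0<t<T$, the measure $\mu_t$ has a density. If $T<\infty$, then the set of atoms of $\mu_T$ is finite and nonempty, and $m=\chi\mu_T(\{x_0\})$ belongs to $E$ for every atom $x_0$.
\item[\rm(iii)] For such an atom, the measure $\chi\mu_{T-\eps}$, written in the coordinate $y$ given by $x=x_\eps(y)$, converges vaguely as $\eps\to0$ to the counting measure of the zeros of $\phi_m(-1,\cdot)$. Here a factor $y^\alpha$ counts as a mass $\alpha$ at the origin.
\end{itemize}
\end{theorem}

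Thus the zero temperature configurations of the duality appear as collapse profiles. We call the atoms of $\mu_T$ \emph{singular points}. To a singular point $x_0$ of mass $m$ and real numbers $\zeta,\zeta'$, we attach the pair of functions of $(r,y)\in\R\times Y$
\begin{equation}\label{model}
(\hat f,\hat g)=\begin{cases}
(\phi_m,\ \phi_{m^+}+\zeta)&\text{if $x_0>0$ or $m\notin\N$ \ (case I)},\\
(\phi_m+\zeta,\ \phi_{m^+}+\zeta'y^\alpha)&\text{if $x_0=0$ and $m\in\N$ \ (case II)}.
\end{cases}
\end{equation}
Let $\hat\tau(x_0)$ be the smallest $r$ for which $\hat f(r,\cdot)$ and $\hat g(r,\cdot)$ have a common zero in $Y$, and let $d(x_0)$ be the order of $m$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$ and $\chi>\alpha$, and assume \textbf{H1} and \textbf{H2}. Let $d$ be the largest order of a singular point. Then
\[
N^{1/d}(\tau_N-T)\longrightarrow\min_{x_0:\,d(x_0)=d}\hat\tau(x_0)\qquad\text{in distribution}.
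\]
Here the numbers $\zeta,\zeta'$ attached to the singular points are centered and jointly Gaussian, with positive variances and with covariances given by \eqref{cov}. Moreover:
\begin{itemize}
\item[\rm(i)] If $d=2$, the limit is a minimum of finitely many centered Gaussian variables. It is a nondegenerate Gaussian variable if there is only one singular point and its mass is the smallest element of $E$. This is always the case when $\alpha<\chi\le1$.
\item[\rm(ii)] If $d\ge3$, the limit is almost surely negative.
\item[\rm(iii)] Every $m\in E$, in the bulk and at the edge, is the mass of the only singular point for some $\chi$ and some initial data satisfying \textbf{H1} and \textbf{H2}. In particular, every $d\ge2$ occurs.
\end{itemize}
\end{theorem}

So when $d\ge3$ the particles collapse before the mean-field solution does, with probability tending to one, and by a margin much larger than $N^{-1/2}$. Formulas for $\hat\tau$ are given in Lemma~\ref{lem:model}. We do not treat $\alpha\ge1$, nor the evolution after the collapse.

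Let us describe the closest earlier work. The planar Keller--Segel particle system was constructed by Dirichlet forms in \cite{CP,FT}, and we follow that construction. Fournier and Tardy \cite{FT} described the collisions that lead to its explosion for fixed $N$, and Tardy \cite{Tardy} proved uniqueness in law up to the explosion. Dyson's Brownian motion with small negative $\beta$ is discussed in \cite{Lupu}. Blow-up of a deterministic particle scheme on the line is studied in \cite{CG}, and a collision of two collapsing bubbles for the planar equation is constructed in \cite{CGMN}. We know of no published limit law, as $N\to\infty$, for the explosion time of such a system.

Our starting tool is the Hopf--Cole transform. The link between logarithmic interactions and the complex Burgers equation is classical \cite{BLM,CL,RS}, and for $c>0$ the transform is the Markov--Krein relation used in \cite{NTT2}. The study of singularities through zeros of a complex caloric function, expanded in heat polynomials, is due to Pol\'a\v cik and \v Sver\'ak \cite{PS}. We add two ingredients. Positivity of $\mu_t$ forces the two real components of the transform to vanish at adjacent orders, which classifies the singularities. Also, the transform of the particle system solves a linear equation whose noise is proportional to the transform itself. The noise therefore dies out near a singular point, and the approximation remains accurate up to the collapse.

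In Sect.~\ref{sec:process} we define the processes. Theorem~\ref{thm:LLN} is proved in Sect.~\ref{sec:LLN}, and Theorem~\ref{thm:main} in Sect.~\ref{sec:fluct}. Two lemmas on special functions are proved in the appendices.

\section{Beta Laguerre processes with negative $\beta$}\label{sec:process}

\subsection{Definition and existence}

Let $N$ be so large that $\alpha_N:=\alpha+\theta<1$. A configuration in $[0,\infty)^N$ with empirical measure $\nu$ is \emph{collapsed} if $\chi\nu(\{x\})\ge1$ for some $x$, or if $\chi\nu(\{0\})\ge\alpha_N$. The other configurations form a relatively open set $\W$. On smooth symmetric functions, the generator of \eqref{SDE} has no singularity:
\[
\cG \Phi=\sum_i(\lambda_i\partial_i^2\Phi+\alpha\partial_i\Phi)-2\theta\sum_{i<j}\frac{\lambda_i\partial_i\Phi-\lambda_j\partial_j\Phi}{\lambda_i-\lambda_j}.
\]

\begin{definition}\label{def:process}
A beta Laguerre process is a continuous $\W$-valued process $(\lambda(t))_{t<\tau_N}$ with two properties. If $\tau_N<\infty$, it leaves every compact subset of $\W$ as $t\uparrow\tau_N$. For every smooth symmetric $\Phi$, the process $\Phi(\lambda(t))-\int_0^t\cG\Phi(\lambda(s))ds$ is a local martingale on $[0,\tau_N)$.
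\end{definition}

Our theorems hold for every such process, so uniqueness in law is not needed.

\begin{lemma}
A beta Laguerre process exists for almost every initial point.
\end{lemma}

\begin{proof}
Let $w=\prod_i\lambda_i^{\alpha-1}\prod_{i<j}|\lambda_i-\lambda_j|^{-2\theta}$. Selberg's integral with Laguerre weight in $k$ variables converges when $k\theta<1$ and $(k-1)\theta<\alpha$, and its Gaussian analogue converges when $k\theta<1$. Hence $w$ is locally integrable on $\W$. Consider
\[
\mathcal E(\Phi,\Psi)=\int\sum_i\lambda_i\,\partial_i\Phi\,\partial_i\Psi\,w\,d\lambda,\qquad \Phi,\Psi\in C_c^\infty(\W).
\]
This form is closable in $L^2(w\,d\lambda)$, because its coefficients are smooth and positive on an open set of full measure. Its closure is a regular, strongly local Dirichlet form. It is therefore associated with a diffusion that has no killing inside $\W$ \cite[Chaps.~4 and~7]{FOT}.

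For symmetric $\Phi$ we have $\mathcal E(\Phi,\Psi)=-\int\Psi\,\cG\Phi\,w\,d\lambda$. To see this, replace $|\lambda_i-\lambda_j|^2$ in $w$ by $|\lambda_i-\lambda_j|^2+\eps$, integrate by parts, and let $\eps\to0$ by dominated convergence. Fukushima's decomposition \cite[Chap.~5]{FOT} now gives the martingale property for quasi-every initial point. Apply it to a countable $C^2$-dense family of symmetric test functions, and localize.
\end{proof}

As usual, the martingale property extends to functions that depend smoothly on time. The bracket of the martingales attached to $\Phi$ and $\Psi$ is $2\int\sum_i\lambda_i\partial_i\Phi\,\partial_i\Psi\,ds$. In particular,
\begin{equation}\label{Ito}
\bra{\mu^{(N)}_t,f}-\int_0^t\Big(\cB(\mu_s^{(N)},f)+\theta\bra{\mu_s^{(N)},(xf')'}\Big)ds
\end{equation}
is a local martingale with bracket $\frac2N\int_0^t\bra{\mu_s^{(N)},xf'^2}ds$. Note also that
\begin{equation}\label{Bbound}
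|\cB(\nu,f)|\le C(\norm{f'}_\infty+\norm{xf''}_\infty).
\end{equation}
Taking $f=\log(1+x)$ and $f\in C_c^\infty$, we see that if $\tau_N<\infty$, then the particles stay bounded and $\mu^{(N)}_t$ converges as $t\uparrow\tau_N$. The limit $\mu^{(N)}_{\tau_N}$ is the empirical measure of a collapsed configuration.

\subsection{An exact linear equation}

Let $\Omega=\C\setminus[0,\infty)$. For a probability measure $\nu$ on $[0,\infty)$ with a logarithmic moment, put
\[
u_\nu(z)=\exp\Big(\chi\int\log(x-z)\,d\nu(x)\Big),\qquad z\in\Omega.
\]
This function has no zeros in $\Omega$, and $-u_\nu'/(\chi u_\nu)$ is the Stieltjes transform of $\nu$. For $\eta>0$, the argument of $u_\nu(x+i\eta)$ decreases in $x$. Moreover,
\begin{equation}\label{growth}
|u_\nu(z)|\le(1+|z|)^\chi\exp\big(\chi\bra{\nu,\log(1+x)}\big).
\end{equation}
We write $u_N(t,\cdot)=u_{\mu^{(N)}_t}$ and
\[
\cL=z\partial_z^2+(1-\alpha)\partial_z.
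\]
A superscript $N$ on an operator means that $\alpha$ is replaced by $\alpha_N$. The next identity is of the kind used for Selberg correlation integrals in \cite{Kaneko}.

\begin{lemma}\label{lem:exact}
The function $u=\prod_i(\lambda_i-z)^\theta$ satisfies $\cG u=\cL^Nu$.
\end{lemma}

\begin{proof}
Let $y_i=(\lambda_i-z)^{-1}$, so that $\lambda_iy_i=1+zy_i$. Then
\[
\frac{\cG u}{u}=\theta(\alpha+\theta-1)\sum_iy_i+z\Big(\theta(\theta-1)\sum_iy_i^2+2\theta^2\sum_{i<j}y_iy_j\Big).
\]
The bracket equals $\partial_z^2u/u$, and $\partial_zu/u=-\theta\sum_iy_i$.
\end{proof}

\section{Convergence of the empirical measure process}\label{sec:LLN}

\subsection{Linearization}

We consider functions $v$ that are holomorphic in $\Omega$, real on $(-\infty,0)$, and polynomially bounded on each set $\{\Re\sqrt{-w}\ge\eta\}$ with $\eta>0$. Let $\Gamma$ be a parabola $\{\Re\sqrt{-w}=\text{const}>0\}$, run from the upper to the lower half-plane. Put $\cI_\nu(x)=\sum_{k\ge0}x^k/(k!\,\Gamma(k+\nu+1))$. For $h>0$, define
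\begin{align*}
A_h[v](z)&=\frac{i\,h^{\alpha-1}}{2\sin\pi\alpha}\int_\Gamma(-w)^{-\alpha}e^{-(z+w)/h}\,\cI_{-\alpha}(zw/h^2)\,v(w)\,dw,\\
B_h[v](z)&=\frac{-i\,h^{-\alpha-1}}{2\sin\pi\alpha}\int_\Gamma e^{-(z+w)/h}\,\cI_{\alpha}(zw/h^2)\,v(w)\,dw,\\
Q_hv(z)&=A_h[v](z)+(-z)^\alpha B_h[v](z).
\end{align*}
With $\xi=\sqrt{-z}$, we also set
\[
\norm v_{h,z}=\int_\R e^{-y^2/2}\,\big|v\big(-(\xi+\sqrt h(1+iy))^2\big)\big|\,dy.
\]

\begin{lemma}\label{lem:kernel}
The following statements hold, with constants locally uniform in $\alpha\in(0,1)$.
\begin{itemize}
\item[\rm(a)] $A_h[v](z)$ and $B_h[v](z)$ are analytic in $(h,z)\in(0,\infty)\times\C$, and real for real $z$. Both terms of $Q_hv$ solve $\partial_h=\cL$. Also $\partial_hA_h[v]=A_h[\cL v]$ and $\partial_hB_h[v]=B_h[\cL v]$.
\item[\rm(b)] $|Q_hv(z)|\le C\norm v_{h,z}$. This remains true for the analytic continuation in $\xi$ to $\{\Re\xi\ge-\sqrt h/2,\ |\arg\xi|\le3\pi/4\}$.
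\item[\rm(c)] $|A_h[v](z)|+h^\alpha|B_h[v](z)|\le C\norm v_{h,0}$ for $|z|\le h$.
\item[\rm(d)] If $v_h\to v$ locally uniformly as $h\to0$, with common polynomial bounds, then $Q_hv_h(z)\to v(z)$ for $z\in\Omega$.
\item[\rm(e)] Let $v$ be polynomially bounded in $\Omega$, and write $v(x+i0)=v_1(x)+e^{-i\pi\alpha}v_2(x)$ with $v_1,v_2$ real. Then
\begin{align*}
A_h[v](z)&=h^{\alpha-1}\int_0^\infty x^{-\alpha}e^{-(z+x)/h}\cI_{-\alpha}(zx/h^2)\,v_1(x)\,dx,\\
B_h[v](z)&=h^{-\alpha-1}\int_0^\infty e^{-(z+x)/h}\cI_{\alpha}(zx/h^2)\,v_2(x)\,dx.
\end{align*}
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:kernel}. From now on, \textbf{H1} is in force. For $t>0$, let
\[
U(t,z)=Q_tu_{\mu_0}(z)=:A(t,z)+(-z)^\alpha B(t,z).
\]
For $x\ge0$, $U(t,x)$ denotes the boundary value from above, $A+e^{-i\pi\alpha}x^\alpha B$. We define
\begin{equation}\label{defT}
T=\inf\{t>0:U(t,x)=0\text{ for some }x\ge0\},
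\end{equation}
and write $W[f,g]=fg'-f'g$ for the Wronskian in the space variable.

\begin{lemma}\label{lem:linear}
For $t>0$, neither $A(t,\cdot)$ nor $B(t,\cdot)$ vanishes identically. If $(\mu_t)$ solves \eqref{MF} on $[0,t_1]$, then for $0<t\le t_1$ we have $u_{\mu_t}=U(t,\cdot)$ in $\Omega$, and $W[A,x^\alpha B]\ge0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Almost everywhere, $u_{\mu_0}(x+i0)=|u_{\mu_0}(x)|e^{-i\pi\chi F(x)}\ne0$. So in Lemma~\ref{lem:kernel}(e),
\[
v_1=|u_{\mu_0}|\,\frac{\sin\pi(\alpha-\chi F)}{\sin\pi\alpha},\qquad v_2=|u_{\mu_0}|\,\frac{\sin\pi\chi F}{\sin\pi\alpha}.
\]
If $A(t,\cdot)\equiv0$, then all moments of the exponentially decaying function $x^{-\alpha}e^{-x/t}v_1$ vanish. Hence $v_1=0$, that is, $\chi F\in\alpha+\mathbb Z$ almost everywhere. Similarly, $B(t,\cdot)\equiv0$ gives $\chi F\in\mathbb Z$ almost everywhere. Both possibilities contradict the condition on atoms in \textbf{H1}.

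Next, apply \eqref{MF} to cut-offs of $\log(1+x)$. By \eqref{Bbound}, the logarithmic moment of $\mu_t$ is bounded on $[0,t_1]$. Thus \eqref{MF} extends to $f=\log(x-z)$. For $\Lambda=\bra{\mu_t,\log(x-z)}$ it reads
\[
\partial_t\Lambda=z\Lambda''+(1-\alpha)\Lambda'+\chi z(\Lambda')^2,
\]
which means that $\partial_tu_{\mu_t}=\cL u_{\mu_t}$. By \eqref{growth} and Lemma~\ref{lem:kernel}(a), the function $s\mapsto Q_{t-s}u_{\mu_s}(z)$ is constant. Part (d) of that lemma gives $u_{\mu_t}=U(t,\cdot)$. Finally, on $(0,\infty)$,
\[
\sin(\pi\alpha)\,W[A,x^\alpha B]=-\Im(U'\overline U)\ge0,
\]
because $-U'/U$ is a positive multiple of a Stieltjes transform.
\end{proof}

\subsection{Common zeros}

We need the following fact, which is proved in Appendix~\ref{app:wronskian}.

\begin{lemma}\label{lem:wronskian}
Let $m<m'$ be in $E$. In the edge case, suppose that exactly one of them is an integer. If $W[\phi_m,\phi_{m'}](-1,\cdot)$ does not change sign in the interior of $Y$, then $m'=m^+$.

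Conversely, $W[\phi_m,\phi_{m^+}](-1,\cdot)$ is positive there, and the zeros of $\phi_m(-1,\cdot)$ and $\phi_{m^+}(-1,\cdot)$ in $Y$ strictly interlace. The only common zero of $\phi_m$ and $\phi_{m^+}$ in $\R\times Y$ is $(0,0)$.
\end{lemma}

A \emph{local solution} at a bulk point $(t_0,x_0)$ is an analytic solution of $\partial_tv=\cL v$ near that point. We also allow the equation $\partial_tv=\frac12v''$ at any $x_0\in\R$, with $x_\eps(y)=x_0+\sqrt\eps y$. A local solution at an edge point $(t_0,0)$ is a solution of $\partial_tv=\cL v$ of one of two types: analytic, or $x^\alpha$ times an analytic function. Noninteger powers are continued to $\Omega$ through the upper half-plane.

Put $\iota=1/2$ in the bulk and $\iota=1$ at the edge. A local solution $v$ is \emph{normalized of order} $m$ if $v(t_0,x_1(y))\sim y^m$ as $y\to0$. In that case,
\begin{equation}\label{scaling}
\eps^{-\iota m}v(t_0+\eps r,x_\eps(y))\longrightarrow\phi_m(r,y)\qquad(\eps\to0),
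\end{equation}
uniformly for bounded $r$ and bounded complex $y$. Indeed, expand $v$ in powers of $t-t_0$ and $x-x_0$, and use the equation to express time derivatives by space derivatives. The terms of lowest order in $\eps$ add up to $e^{r\cD}y^m$.

\begin{lemma}\label{lem:zeros}
Let $f,g$ be real local solutions which vanish at $(t_0,x_0)$ and are linearly independent at time $t_0$. In the edge case, let them be of different types. Suppose that $W[f,g]\ge0$ near $x_0$ for $t\le t_0$ close to $t_0$.
\begin{itemize}
\item[\rm(i)] After a real linear change of $(f,g)$ with positive determinant, they are normalized of orders $m$ and $m^+$ for some $m\in E$.
\item[\rm(ii)] Let $v$ be a nonzero complex linear combination of $f$ and $g$. For every $t>t_0$ close to $t_0$, either $W[f,g]$ takes a negative value near $x_0$, or $v(t,\cdot)$ has a zero in the open upper half-plane (bulk case) or in $\Omega$ (edge case).
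\end{itemize}
\end{lemma}

\begin{proof}
A linear change makes $f,g$ normalized of orders $m<m'$. Its determinant is positive, since $W[y^m,y^{m'}]>0$ for $y>0$. By \eqref{scaling}, $W[\phi_m,\phi_{m'}](-1,\cdot)\ge0$. So (i) follows from Lemma~\ref{lem:wronskian}.

For (ii), use \eqref{scaling} with $r=1$. If $m=\min E$, then $W[\phi_m,\phi_{m^+}](1,y)$ equals $y^2-1$ in the bulk and $(1-\alpha)y^{\alpha-1}(y-\alpha)$ at the edge. Both take negative values. If $m>\min E$, then the rescaled $v$ converges to a nonzero multiple of $\phi_m(1,\cdot)$ or of $\phi_{m^+}(1,\cdot)$. These functions have a zero on the positive imaginary axis in the bulk case, and on the negative real axis in the edge case. Hurwitz's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LLN}}

Uniqueness follows from Lemma~\ref{lem:linear}. Suppose that a solution exists on $[0,t_1]$. Then $U(t,\cdot)$ has no zeros in $\Omega$ and $W[A,x^\alpha B]\ge0$ for $0<t\le t_1$. By Lemma~\ref{lem:zeros}(ii) with $v=U$, it follows that $U(t_0,\cdot)$ has no zero on $[0,\infty)$ when $0<t_0<t_1$. Hence $t_1\le T$.

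Fix any $t_1>0$. By \eqref{Ito} and \eqref{Bbound}, for $f\in C_c^\infty$ the process $\bra{\mu^{(N)}_{t\wedge\tau_N},f}$ has a bounded drift and a martingale part tending to zero. For a smooth cut-off $f(x/R)$ of a neighborhood of infinity, the drift and the bracket are $O(1/R)$. Therefore the pairs $(\mu^{(N)}_{\cdot\wedge\tau_N},\tau_N\wedge t_1)$ are tight.

Let $(\nu,\sigma)$ be a subsequential limit. Almost surely, $\nu$ solves \eqref{MF} on $[0,\sigma]$ and is constant afterwards. In particular, $\sigma\le T$. On the event $\{\sigma<t_1\}$, the measure $\nu_\sigma$ is a weak limit of collapsed empirical measures, so it violates the condition on atoms in \textbf{H1}. Then $\sigma>0$, and $U(\sigma,\cdot)$ vanishes at an atom of $\nu_\sigma$, so that $\sigma\ge T$. We conclude that $\sigma=T\wedge t_1>0$. This proves (i), including existence.

For $0<t<T$, Stieltjes inversion shows that $\mu_t$ has the density $-(\pi\chi)^{-1}\Im(U'/U)$ on $(0,\infty)$. It has no atom at $0$ because $U(t,0)\ne0$. Now let $T<\infty$. We have just seen that $\mu_T$ has an atom, and every atom is a zero of $U(T,\cdot)$. At any zero $x_0\ge0$, Lemma~\ref{lem:zeros}(i) gives
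\begin{equation}\label{decomp}
U=a_1f+a_2g.
\end{equation}
Here $f,g$ are real local solutions, normalized of orders $m$ and $m^+$, and the real linear map $(f,g)\mapsto a_1f+a_2g$ is invertible and reverses orientation. It follows that $\chi\mu_T(\{x_0\})=\lim_{z\to x_0}(z-x_0)U'/U=m$. Since $m\ge\alpha$, there are finitely many zeros, and (ii) is proved. By \eqref{scaling}, $\eps^{-\iota m}U(T-\eps,x_\eps(y))\to a_1\phi_m(-1,y)$ for $\Im y>0$. Taking logarithmic derivatives gives convergence of the Stieltjes transforms of the rescaled measures, and hence (iii).

It remains to decide when $T$ is finite. If $T<\infty$, then $\chi\ge m\ge\alpha$. Equality $\chi=\alpha$ would force $\mu_T=\delta_0$ and $A(T,\cdot)\equiv0$, which is impossible. Conversely, let $\chi>\alpha$. Take a smooth nondecreasing function $\psi$ that equals $x$ on $[0,1]$ and is eventually constant. Put $\psi_R(x)=R\psi(x/R)$. Then
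\[
\frac d{dt}\bra{\mu_t,\psi_R}\le\alpha-\chi+C\mu_t((R,\infty))\le\alpha-\chi+C\bra{\mu_t,\psi_R}/R,
\]
with $C$ independent of $R$. Since $\bra{\mu_0,\psi_R}/R\to0$, for large $R$ the nonnegative quantity $\bra{\mu_t,\psi_R}$ decreases at a rate of at least $(\chi-\alpha)/2$. Hence $T<\infty$. \qed

\begin{remark}\label{rem:small}
Let $\alpha<\chi\le1$. A singular point with $m\ge1$ would force $\chi=1$, $\mu_T=\delta_{x_0}$ and $B(T,\cdot)\equiv0$. So the origin is the only singular point, and $m=\alpha$. In this range, $T$ is the first positive root of
\[
\int_0^\infty x^{-\alpha}e^{-x/t}\,|u_{\mu_0}(x)|\sin\pi(\alpha-\chi F(x))\,dx=0.
\]
\end{remark}

\subsection{All masses occur}\label{subsec:examples}

For $m\in\N$ and $x_0\ge0$, take $P(z)=(x_0-z)^m(1+(-z)^\alpha)$ and $\chi=m+\alpha$. For a noninteger edge mass $m$, take $x_0=0$, $P(z)=(-z)^m+(-z)^{m^+}$ and $\chi=m^+$. The finite sum $V_s=e^{-s\cL}P$ has the form $P_1+(-z)^\alpha P_2$ with real polynomials $P_1,P_2$.

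For all small $s>0$, these polynomials have only simple positive zeros, and $W[P_1,x^\alpha P_2]>0$ on $(0,\infty)$. For $x_0=0$, this follows from Lemma~\ref{lem:wronskian}. For $x_0>0$, it follows from that lemma and \eqref{scaling}. Indeed, $x^{1-\alpha}W[P_1,x^\alpha P_2]$ is a polynomial of degree $2m$ with leading coefficient $\alpha$, and its rescaled zeros converge to the $2m$ nonreal zeros of $W[\phi_m,\phi_{m+1}](-1,\cdot)$.

Write the argument of $V_s(x+i0)$ as $-\pi\chi F(x)$, with $F$ continuous and $F(0)=0$. Then $F$ increases, and $\chi F$ passes through $\alpha,1,1+\alpha,\dots$ exactly at the zeros of $P_1P_2$. Counting these zeros and using $V_s\sim(-z)^\chi$ gives $F(\infty)=1$. The probability measure $\mu_0=dF$ has a smooth density on $(0,\infty)$, which is $O(x^{\alpha-1})$ at $0$ and $O(x^{-1-\min(\alpha,1-\alpha)})$ at infinity. The quotient $V_s/u_{\mu_0}$ has real continuous boundary values and tends to $1$ at infinity. By reflection and Liouville's theorem, $V_s=u_{\mu_0}$.

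As in the proof of Lemma~\ref{lem:linear}, we get $U(t,\cdot)=V_{s-t}$. Thus $T=s$, and $x_0$ is the only singular point, with mass $m$. Since $\mu_0$ has a moment of positive order, \textbf{H2} can be satisfied. This proves Theorem~\ref{thm:main}(iii).

\section{Fluctuations of the collapse time}\label{sec:fluct}

In this section, $\chi>\alpha$, and both \textbf{H1} and \textbf{H2} hold. We say that an event is \emph{likely} if its probability tends to $1$. Put
\[
\eta=N^{-1/\alpha},\qquad e_N=N^{-1/2}(\log N)^2,\qquad\delta=N^{-1/(10(\chi+1))}.
\]

\subsection{A uniform estimate}

Let $\sigma$ be the minimum of $\tau_N$, $T+1$, and the first time at which $\bra{\mu_t^{(N)},\log(1+x)}$ reaches a large fixed constant. By \eqref{Ito} and Theorem~\ref{thm:LLN}, the event $\sigma=\tau_N$ is likely. Up to time $\sigma$, the bound \eqref{growth} holds uniformly for $u_N$. Fix $R$ so large that $[0,R-1]$ contains all singular points, as well as every possible atom of $\mu^{(N)}_\sigma$ of mass at least $\alpha/\chi$. Let
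\[
\Omega_N=\{z\in\Omega:|z|\le R,\ \Re\sqrt{-z}\ge\eta^2\}.
\]
For large $N$, this set contains $x+i\eta$ for $0\le x\le R-1$.

By Lemmas~\ref{lem:exact} and~\ref{lem:kernel}(a), the processes $A^N_{t-s}[u_N(s)](z)$ and $B^N_{t-s}[u_N(s)](z)$ are martingales in $s<t$, when stopped at $\sigma$. Let $\ell_s,\ell'_s$ be real linear combinations of the real and imaginary parts of such functionals. The bracket of $\ell_s[u_N(s)]$ and $\ell'_s[u_N(s)]$ has density
\begin{equation}\label{bracket}
\frac{2\chi^2}N\int\ell_s[v_{s,\lambda}]\,\ell_s'[v_{s,\lambda}]\,d\mu_s^{(N)}(\lambda),\qquad v_{s,\lambda}(w)=\frac{\sqrt\lambda\,u_N(s,w)}{\lambda-w}.
\end{equation}
Partial fractions give $\sqrt\lambda/|\lambda+\xi^2|\le1/\Re\xi$. Hence, uniformly in $\lambda\ge0$,
\begin{equation}\label{vbound}
\norm{v_{s,\lambda}}_{h,z}\le\frac{\norm{u_N(s)}_{h,z}}{\Re\sqrt{-z}+\sqrt h}.
\end{equation}
By Lemma~\ref{lem:kernel}(d), for $t\le\sigma$ we have
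\begin{equation}\label{mild}
u_N(t,z)=Q_t^Nu_N(0)(z)+M^{t,z},
\end{equation}
where $M^{t,z}$ is the increment of the martingale $Q^N_{t-s}u_N(s)(z)$ over $[0,t\wedge\sigma]$.

Condition \textbf{H2} and an integration by parts show that $u_N(0)-u_{\mu_0}$ is bounded on $\Gamma$ by $o(N^{-1/2})$ times a fixed polynomial. Since $\alpha_N-\alpha=O(1/N)$, it follows that
\begin{equation}\label{initial}
|A_t^N[u_N(0)]-A(t,\cdot)|+|B_t^N[u_N(0)]-B(t,\cdot)|=o(N^{-1/2})
\end{equation}
locally uniformly on $(0,\infty)\times\C$. Also, $(-z)^{\alpha_N}-(-z)^\alpha=O(1/N)$ on bounded sets.

\begin{lemma}\label{lem:apriori}
It is likely that $|u_N(t,z)-U(t,z)|<e_N$ for all $t\in[T/2,\sigma]$ and all $z\in\Omega_N$. The same holds with any fixed positive number in place of $T/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kernel}(b) and \eqref{vbound}, the bracket of $M^{t,z}$ is at most
\[
\frac CN\int_0^{T+1}\frac{dh}{(\eta^2+\sqrt h)^2}\le\frac{C\log N}N.
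\]
A continuous martingale with bracket at most $b^2$ moves by more than $b\log N$ with probability smaller than any power of $N$. Together with \eqref{mild} and \eqref{initial}, this gives the bound $e_N/2$ on any grid in $(t,z)$ of polynomial size.

On $\Omega_N$, the $z$-derivative, the drift and the bracket density of $u_N(t,z)$ are bounded by a fixed power of $N$, and so are the derivatives of $U$. Choose a sufficiently fine polynomial mesh. The same martingale inequality shows that, on a likely event, $u_N-U$ varies by less than $N^{-2}$ in each cell up to time $\sigma$. To conclude, compare $t$ with the preceding grid time.
\end{proof}

We now decrease $\sigma$ to the first time $t\ge T/2$ at which the bound of Lemma~\ref{lem:apriori} fails, if there is one. The event $\sigma=\tau_N$ remains likely.

\subsection{The noise near a singular point}

Fix a singular point $x_0$ of mass $m$, and put
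\[
p=\iota m,\qquad q=\iota m^+,\qquad\varrho(t,z)=|t-T|+|\sqrt{-z}+i\sqrt{x_0}|^2.
\]
Thus $\varrho(t,x)=|t-T|+(\sqrt x-\sqrt{x_0})^2$ on the upper side of the cut. Note that $\alpha/2\le p\le\chi$ and $q\le\chi+1$.

By \eqref{scaling}, $|U|\le C\varrho^p$ where $\varrho$ is small. We use Lemma~\ref{lem:apriori} there and \eqref{growth} elsewhere. For $s<\sigma$ and $\Re\sqrt{-w}\ge\eta^2$, this gives
\[
|u_N(s,w)|\le C\big(\varrho(s,w)^p+\varrho(s,w)^\chi\big)+e_N.
\]
Insert this into \eqref{vbound}. For bounded $t=s+h$ and bounded $z$, we obtain
\begin{equation}\label{key}
\norm{v_{s,\lambda}}_{h,z}\le C\,\frac{(h+\varrho(t,z))^p+e_N}{\Re\sqrt{-z}+\sqrt h},
\end{equation}
provided that the denominator is at least $\eta^2$.

Let $N^{-1/2}Z_N$ be the increment of $Q^N_{T-s}u_N(s)(x_0+i0)$ over $[0,(T-\delta)\wedge\sigma]$. It is real if $x_0=0$. In case II, let $N^{-1/2}Z_N'$ be the increment of $B^N_{T-s}[u_N(s)](0)$ over the same interval.

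\begin{lemma}\label{lem:noise}
The variables $Z_N,Z_N'$ of all singular points converge jointly in distribution to a centered Gaussian vector. On a likely event, uniformly for $t\le\tau_N$ and $z\in\Omega_N$ with $\varrho=\varrho(t,z)\le\delta^2$,
\begin{equation}\label{E1}
u_N(t,z)=U(t,z)+N^{-1/2}(Z_N+o(1)).
\end{equation}
In case II, we have in addition
\begin{equation}\label{E2}
\Im u_N(t,z)=\Im U(t,z)+N^{-1/2}\Big(Z_N'\Im(-z)^\alpha+o(\varrho^\alpha+N^{-\alpha/2})\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $v=v_{s,\lambda}$. All bounds below are uniform in $\lambda$.

\underline{Times $s\le T-\delta$.} Put $H=T-s$, and note that $e_N\le H^p$. By \eqref{key} and Lemma~\ref{lem:kernel}(b,c), the following bounds hold on $\{\varrho\le c_0H\}$ for a small constant $c_0>0$. In the bulk, $|Q^N_{t-s}v|\le CH^{p-1/2}$, also for the continuation across the cut. At the edge,
\[
|A^N_{t-s}[v]|+H^{\alpha_N}|B^N_{t-s}[v]|\le CH^{p-1/2}.
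\]

In particular, the bracket densities of $Z_N$ and $Z_N'$ are at most $CH^{2p-1}$ and $CH^{2p-2\alpha-1}$, respectively. Both are integrable in $H$, since $p\ge1$ in case II. For each fixed $s\in(0,T)$, the densities \eqref{bracket}, multiplied by $N$, converge in probability to deterministic limits by Theorem~\ref{thm:LLN} and Lemma~\ref{lem:apriori}. Dominated convergence and the martingale central limit theorem prove the first assertion.

Next, apply Cauchy's estimates in $z$, and use the equation $\partial_t=\cL^N$ for time derivatives. For $\varrho\le\delta^2$, we obtain
\begin{equation}\label{early1}
|Q^N_{t-s}v(z)-Q_H^Nv(x_0+i0)|\le CH^{p-1/2}(\varrho/H)^{\alpha/2}\le CH^{p-1/2}\delta^{\alpha/2}.
\end{equation}
In case II, since $A^N_{t-s}[v](0)$ is real, the same estimates give
\begin{equation}\label{early2}
\begin{split}
|\Im Q^N_{t-s}v(z)-B^N_H[v](0)\Im(-z)^{\alpha_N}|&\le CH^{p-1/2}\varrho/H\\
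&\le CH^{p-\alpha-1/2}\varrho^\alpha\delta^{1-\alpha}.
\end{split}
\end{equation}

\underline{Times $s>T-\delta$.} Now $h=t-s\le2\delta$, and \eqref{key} gives
\begin{equation}\label{late1}
|Q_h^Nv(z)|\le\frac{C\delta^p}{\eta^2+\sqrt h}.
\end{equation}
In case II, Lemma~\ref{lem:kernel}(c) yields $|\Im Q_h^Nv(z)|\le C(\varrho/h)^\alpha\norm v_{h,0}$ for $h\ge2\varrho$. For $h<2\varrho$, we use part (b) instead. Since $p\ge1$, in both ranges \eqref{key} gives
\begin{equation}\label{late2}
|\Im Q_h^Nv(z)|\le C\,\frac{\varrho^\alpha\delta^{1-\alpha}+e_N}{\eta^2+\sqrt h}.
\end{equation}

\underline{Conclusion.} By \eqref{early1} and \eqref{late1}, the difference $M^{t,z}-N^{-1/2}Z_N$ is the terminal value of a martingale with bracket at most $C\delta^\alpha N^{-1}\log N$. In case II, by \eqref{early2} and \eqref{late2}, the difference $\Im M^{t,z}-N^{-1/2}Z_N'\Im(-z)^{\alpha_N}$ has bracket at most
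\[
C(\varrho^\alpha\delta^{1-\alpha}+e_N)^2N^{-1}\log N.
\]
The grid argument of Lemma~\ref{lem:apriori} bounds these two differences, uniformly on a likely event, by $e_N\delta^{\alpha/2}$ and $e_N(\varrho^\alpha\delta^{1-\alpha}+e_N)$. By \eqref{initial}, the initial term in \eqref{mild} differs from $U$ by $o(N^{-1/2})$. At the edge, the imaginary part of that difference is $o(N^{-1/2}|z|^\alpha)+O(1/N)$. As $\alpha<1$, both \eqref{E1} and \eqref{E2} follow.
\end{proof}

Let $Z,Z'$ denote the limits of $Z_N,Z_N'$, and recall $a_1,a_2$ from \eqref{decomp}. In case I, define $\zeta\in\R$ by $Z\in a_2\zeta+a_1\R$. In case II, the numbers $a_1$ and $e^{i\pi\alpha}a_2$ are real, and we set $\zeta=Z/a_1$ and $\zeta'=Z'/(e^{i\pi\alpha}a_2)$.

Each of these variables arises from a functional $\ell_h[v]=c_1A_h[v](x_0)+c_2B_h[v](x_0)$ with real $(c_1,c_2)\ne(0,0)$. By \eqref{bracket}, the covariance of two of them is
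\begin{equation}\label{cov}
2\chi^2\int_0^T\!\!\int\lambda\,\ell_{T-s}\Big[\frac{U(s,\cdot)}{\lambda-\cdot}\Big]\,\ell'_{T-s}\Big[\frac{U(s,\cdot)}{\lambda-\cdot}\Big]\,d\mu_s(\lambda)\,ds.
\end{equation}

\begin{lemma}\label{lem:variance}
For $\ell=\ell'$, the expression \eqref{cov} is positive.
\end{lemma}

\begin{proof}
Suppose that it vanishes. Since $\mu_s$ has a density, there is $s\in(0,T)$ for which the analytic function $\lambda\mapsto\ell_h[U(s,\cdot)/(\lambda-\cdot)]$, with $h=T-s$, is identically zero. Its asymptotic expansion as $\lambda\to\infty$ gives $\ell_h[w^kU(s,w)]=0$ for all $k\ge0$. By Lemma~\ref{lem:kernel}(e), all moments of
\[
e^{-x/h}\Big(c_1h^{\alpha}x^{-\alpha}\cI_{-\alpha}(x_0x/h^2)A(s,x)+c_2h^{-\alpha}x^\alpha\cI_\alpha(x_0x/h^2)B(s,x)\Big)
\]
then vanish. This function decays exponentially, so it is zero. Let $x\to0$. Since $A(s,0)=U(s,0)\ne0$, we get $c_1=0$. Then $c_2=0$ by Lemma~\ref{lem:linear}, a contradiction.
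\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first compute the time $\hat\tau=\hat\tau(x_0)$ of the pair \eqref{model}.

\begin{lemma}\label{lem:model}
For all real $\zeta,\zeta'$, the time $\hat\tau$ is well defined and finite. For the masses of order $2$,
\[
\hat\tau=\begin{cases}-\zeta&(\text{bulk},\ m=1),\\-\zeta/(1-\alpha)&(\text{edge},\ m=\alpha),\\\min\{-\zeta/(1-\alpha),\ (\zeta-\zeta')/(2\alpha)\}&(\text{edge},\ m=1).\end{cases}
\]
If $d(x_0)\ge3$, then $\hat\tau\le0$, with strict inequality when $\zeta\ne0$. If moreover case I holds, then
\[
\hat\tau=-\Big(\max_j\frac{-\zeta}{\phi_{m^+}(-1,y_j)}\Big)^{2/d(x_0)},
\]
where $y_j$ runs over the zeros of $\phi_m(-1,\cdot)$ in $Y$.
\end{lemma}

\begin{proof}
For order $2$, use $\phi_2=y^2+r$ in the bulk. At the edge, use $\phi_1=y+(1-\alpha)r$ and $\phi_{1+\alpha}=y^\alpha(y+(1+\alpha)r)$.

Let $d(x_0)\ge3$. In case I and for $r<0$, the values of $\hat g$ at the zeros of $\hat f$ are $|r|^q\phi_{m^+}(-1,y_j)+\zeta$, and $q=d(x_0)/2$. There are at least two points $y_j$, and the numbers $\phi_{m^+}(-1,y_j)$ alternate in sign by Lemma~\ref{lem:wronskian}. This gives the formula and the sign.

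In case II, consider the monic polynomials $\hat f$ and $y^{-\alpha}\hat g$ of degree $m\ge2$. By scaling and Lemma~\ref{lem:wronskian}, for very negative $r$ their zeros are positive and strictly interlace, and the smallest one belongs to $\hat f$. This configuration persists until the first $r$ at which two neighboring zeros meet or the smallest zero reaches $0$. That value of $r$ is $\hat\tau$. The zeros of $\hat f$ have sum $-m(m-\alpha)r$, so $\hat\tau\le0$. If $\hat\tau=0$, then all of them vanish at $r=0$, and hence $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\rm\ref{thm:main}]
By Skorokhod's representation, we may argue along a sequence of outcomes for which the likely events above hold, $\tau_N\to T$, and $(Z_N,Z_N')\to(Z,Z')$ at every singular point.

\underline{Rescaling.} Fix a singular point $x_0$. Put $\eps=N^{-1/d(x_0)}$ and $r_N=(\tau_N-T)/\eps$. Then $N^{-1/2}\le\eps=o(\delta^2)$. Moreover, $N^{-1/2}$ equals $\eps^q$ in case I and $\eps^p$ in case II. In both cases, $1/N=o(\eps^q)$.

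Define real functions $f_N,g_N$ by
\[
u_N(t,x+i\eta)=a_1f_N(t,x)+a_2g_N(t,x).
\]
The curve $x\mapsto(f_N,g_N)$ turns counterclockwise, since the argument of $u_N(t,x+i\eta)$ decreases. Note that $U(t,x+i\eta)-U(t,x)=O(\eta^\alpha)=O(1/N)$. So, for $t\le\tau_N$ and $\varrho\le\delta^2/2$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{fg}
\begin{array}{lll}
\text{I:}&f_N=f+O(\eps^q),&g_N=g+\eps^q(\zeta+o(1)),\\[2pt]
\text{II:}&f_N=f+\eps^p(\zeta+o(1)),&g_N=g+\eps^p\big(\zeta'x^\alpha+o(\varrho^\alpha+\eps^\alpha)\big).
\end{array}
\end{equation}
By \eqref{scaling}, it follows that
\begin{equation}\label{limit}
(\eps^{-p}f_N,\eps^{-q}g_N)(T+\eps r,x_\eps(y))=(\hat f,\hat g)(r,y)+o(1),
\end{equation}
uniformly for bounded $(r,y)\in\R\times Y$ with $r\le r_N$. For the same $r$, \eqref{E1} also gives
\[
\eps^{-p}u_N(T+\eps r,x_\eps(y))=a_1\hat f(r,y)+o(1),
\]
locally uniformly for $y$ in the upper half-plane (bulk) or in $\Omega$ (edge).

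\underline{Upper bound.} Let $r<\limsup r_N$. The direction of turning is unchanged when the two coordinates are multiplied by positive constants. Hence \eqref{limit} implies $W[\hat f,\hat g](r,\cdot)\ge0$. Since $u_N$ has no zeros in $\Omega$, Hurwitz's theorem shows that $\hat f(r,\cdot)$ has no zeros in the upper half-plane (bulk) or in $\Omega$ (edge).

The functions $\hat f$ and $\hat g$ solve $\partial_r=\cD$ and have a common zero at time $\hat\tau(x_0)$. If $\hat\tau(x_0)<\limsup r_N$, this contradicts Lemma~\ref{lem:zeros}(ii) with $v=\hat f$. Thus, for every singular point,
\begin{equation}\label{upper}
\limsup_{N\to\infty}N^{1/d(x_0)}(\tau_N-T)\le\hat\tau(x_0).
\end{equation}

\underline{Lower bound.} Let $x_N^*$ be the position of a collapsed cluster at time $\tau_N$. Its mass is at least $\alpha/\chi$, so
\begin{equation}\label{small}
|u_N(\tau_N,x_N^*+i\eta)|\le C\eta^\alpha=C/N.
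\end{equation}
By Lemma~\ref{lem:apriori}, $|U(\tau_N,x_N^*)|\le2e_N$. Hence every subsequence has a further subsequence along which $x_N^*$ tends to a singular point $x_0$. We use the notation attached to that point.

By \eqref{scaling} and the last assertion of Lemma~\ref{lem:wronskian}, the function
\[
\frac{|f|}{\varrho^p}+\frac{|g|}{\varrho^q}
\]
is bounded below by a positive constant where $\varrho>0$ is small. We use this twice at $(\tau_N,x_N^*)$. First, it gives $\varrho^q\le Ce_N$. Thus $\varrho=o(\delta^2)$, and \eqref{fg} applies. By \eqref{small} and \eqref{fg}, we then have $|f|+|g|\le C\eps^q$ in case I. In case II, we have $|f|\le C\eps^p$ and $|g|\le C\eps^p(\varrho+\eps)^\alpha$, where $q=p+\alpha$. In both cases, a second use of the lower bound gives $\varrho\le C\eps$.

The rescaled points $(\tau_N,x_N^*)$ are therefore bounded. By \eqref{limit} and \eqref{small}, each of their limit points is a common zero of $\hat f$ and $\hat g$. Together with \eqref{upper}, this shows that, along the subsequence,
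\begin{equation}\label{lower}
N^{1/d(x_0)}(\tau_N-T)\longrightarrow\hat\tau(x_0).
\end{equation}

\underline{Conclusion.} Let $\hat\tau_*$ be the minimum in the theorem. By \eqref{upper}, $\limsup N^{1/d}(\tau_N-T)\le\hat\tau_*$. If the point in \eqref{lower} has order $d$, then $N^{1/d}(\tau_N-T)\to\hat\tau(x_0)\ge\hat\tau_*$ along the subsequence. If its order is smaller, then $d\ge3$, and $N^{1/d}(\tau_N-T)\to0\ge\hat\tau_*$ by Lemma~\ref{lem:model}. Hence $N^{1/d}(\tau_N-T)\to\hat\tau_*$.

Statements (i) and (ii) follow from Lemmas~\ref{lem:variance} and~\ref{lem:model} and Remark~\ref{rem:small}. Statement (iii) was proved in Subsect.~\ref{subsec:examples}.
\end{proof}

\appendix

\section{Squared Bessel kernels in the slit plane}\label{app:kernel}

\begin{proof}[Proof of Lemma~\rm\ref{lem:kernel}]
Part (e) follows by shrinking $\Gamma$ onto the cut, which is allowed since $\alpha<1$. The first kernel in (e), and $z^\alpha$ times the second, are the transition densities of the squared Bessel process with generator $\cL$, reflected and killed at $0$, respectively (see \cite[Chap.~XI]{RY}). They solve the backward equation in $z$ and the forward equation in $x$, and so do their analytic continuations. An integration by parts along $\Gamma$ gives (a). Reality follows from $v(\bar w)=\overline{v(w)}$.

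Put $a=\sqrt{-z/h}$ and $w=-hb^2$. For (c), take $b=1+iy$. Then $|e^{b^2}|=e^{1-y^2}$, and $|\cI_{\pm\alpha}(a^2b^2)|\le Ce^{C|b|}$ for $|a|\le1$.

For (b), recall that $\cI_\nu(a^2b^2)=(ab)^{-\nu}I_\nu(2ab)$ and $K_\alpha=\pi(I_{-\alpha}-I_\alpha)/(2\sin\pi\alpha)$, where $I_\nu$ and $K_\nu$ are the modified Bessel functions. With the contour $b=a+1+iy$, this gives
\[
Q_hv(z)=\frac2\pi\int_\R e^{(1+iy)^2}\,b^{1-2\alpha}\,(ab)^\alpha e^{2ab}K_\alpha(2ab)\,v(-hb^2)\,dy.
\]
In the stated range of $\xi$, we have $\Re b\ge1/2$ and $|\arg a+\arg b|\le5\pi/4$. In this sector, $\omega^\alpha K_\alpha(\omega)$ is bounded near $0$, and $K_\alpha(\omega)\sim\sqrt{\pi/(2\omega)}\,e^{-\omega}$ at infinity \cite[\S10.40]{NIST}. The kernel is therefore bounded by
\[
Ce^{-y^2}\Big(\frac{1+|ab|}{|b|^2}\Big)^{\alpha-1/2}.
\]
Since $|a-b|\le1+|y|$, the fraction lies between $C^{-1}(1+|y|)^{-2}$ and $C(1+|y|)$. This proves (b). Finally, for fixed $z\in\Omega$ and $h\to0$, the kernel tends to $\pi^{-1/2}e^{(1+iy)^2}$, whose integral is $1$. Dominated convergence gives (d).
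\end{proof}

\section{Wronskians of Hermite and Laguerre functions}\label{app:wronskian}

\begin{proof}[Proof of Lemma~\rm\ref{lem:wronskian}]
Until the last paragraph, we set $r=-1$ and write $W=W[\phi_m,\phi_{m'}]$. The Hermite and Laguerre equations give
\[
(\omega W)'=-(m'-m)\,\tilde\omega\,\phi_m\phi_{m'}.
\]
Here $\omega=\tilde\omega=e^{-y^2/2}$ in the bulk, and $\omega=y\tilde\omega=y^{1-\alpha}e^{-y}$ at the edge. The function $\phi_m$ has $\lfloor m\rfloor$ zeros in the interior of $Y$, all simple. At a common interior zero of $\phi_m$ and $\phi_{m'}$, the Wronskian would have a triple zero and would change sign.

Suppose that $W$ does not change sign. Then there is no common interior zero, and the ratio of the two functions is strictly monotone between its poles. In the bulk, $\phi_{m'}/\phi_m$ has $m$ poles and $m'$ zeros, so $m'\le m+1$. At the edge, write $\{m,m'\}=\{k,l+\alpha\}$ with integers $k,l$. The ratio $\phi_{l+\alpha}/\phi_k$ vanishes at $0$ and has $k$ positive poles. It has no positive zero before the first pole, one zero between consecutive poles, and at most one after the last. Hence $l\in\{k-1,k\}$. In both cases, $m'=m^+$.

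Now let $m'=m^+$. In the bulk, interlacing and $W>0$ follow from the Christoffel--Darboux formula. At the edge, let $y_j(m)$ be the $j$th largest positive zero of $\phi_m$. Sturm's comparison theorem, applied from infinity, and the interlacing of consecutive Laguerre polynomials give
\[
y_j(m)<y_j(m^+)<y_j(m+1)<y_{j-1}(m),
\]
whenever these zeros exist. So the zeros of $\phi_m$ and $\phi_{m^+}$ interlace, and $W>0$ at each positive one. These are all the critical points of $\omega W$. The explicit forms of the two functions show that $\omega W$ is also positive near $0$ and near infinity. Hence $W>0$ on $(0,\infty)$.

By homogeneity, $\phi_m$ and $\phi_{m^+}$ have no common zero with $r<0$. For $r=0$, the only common zero is $y=0$. For $r>0$, the function with even index (bulk) or integer index (edge) is positive on $Y$.
\end{proof}

\end{document}
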